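# On the Consistency of SVMs under Empirical Weak Convergence: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Massiani, Trimpe, and Solowjow (2024) showed that support vector machines (SVMs) with Hilbert-space outputs are consistent when the empirical measures of the data converge weakly to a possibly random limit. Their proof uses a representer theorem, a Prokhorov theorem for random measures, random finite-rank approximations, and measurable selections. We give a short, self-contained proof that needs none of these and integrates only real-valued functions. Its main step is to linearize the loss at a weak cluster point of the SVM solutions, which turns weak convergence into norm convergence. The proof covers both convergence in probability and almost sure convergence. It also removes the original local compactness and separability assumptions, answering a question raised in that work.

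## 1 Introduction

Consistency asks that the risk of a learned function approach the best possible risk as data accumulates. When observations are dependent, one must first decide which distribution defines that risk. Massiani et al. (2024) use the weak limit of the empirical measures, which may vary from one trajectory to another. They call processes with such a limit *empirically weakly converging* (EWC). Their main result, Theorem 4.3, states that suitably regularized SVMs are consistent for EWC data, even with infinite-dimensional outputs.

Much of their proof is devoted to one object. The error of the SVM is bounded by the deviation of an empirical average whose integrand is both vector-valued and random. Producing this integrand takes a representer theorem. Controlling its average takes measurable choices of compact sets and finite-rank operators, together with a separability assumption.

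We avoid this object altogether. Fix the regularization parameter $\lambda$, and let $f_n$ be the SVM solutions for a weakly convergent sequence of measures $Q_n$. They are bounded, so a subsequence has a weak limit $f$. Since $f_n$ does at least as well as $f$ on its own problem, convexity gives
$$
\lambda\|f_n-f\|^2\le\int|\langle \xi(z),f_n-f\rangle|\,\mathrm dQ_n(z),
$$
where $\xi(z)$ is the gradient of the regularized loss at $f$. The integrands lie under continuous envelopes that decrease to zero, so the right-hand side vanishes in the limit. It follows that the SVM is a continuous function of the measure. This one deterministic fact provides measurability and handles the random limit. A diagonal choice of $\lambda$ finishes the proof.

Section 2 fixes notation. Section 3 states the continuity result, and Section 4 the consistency results. Appendix A contains the complete proof of the main one, Theorem 4.3. Throughout, "SVM" refers to regularized risk minimization with a general convex loss.

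### 1.1 Related work

**Consistency under dependent sampling.** Steinwart et al. (2009) prove consistency of scalar SVMs under a law of large numbers for events. Massiani et al. (2024) adapt their strategy to EWC data, and theirs is the only proof of the theorem that we know. The idea of first fixing $\lambda$ and then decreasing it slowly comes from Steinwart et al. (2009). We use no result of either paper. Processes whose empirical measures have a deterministic weak limit were studied by Strohriegl and Hable (2016) under the name of Varadarajan processes.

**Continuity of SVMs in the measure.** The closest argument is that of Hable and Christmann (2011). They prove that SVMs with scalar outputs and Lipschitz losses depend continuously on the measure. From this they deduce measurability and, for fixed $\lambda$, convergence under independent sampling. We take this plan from them, as well as the shifted loss, which they trace to Huber.

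They give two proofs of continuity. The short one, for differentiable losses, quotes a representer theorem with its stability bound and a convergence theorem for Bochner integrals. These are the two ingredients whose analogues make the proof of Massiani et al. (2024) long. The other proof avoids both and needs no differentiability, but continuity in that generality fails for infinite-dimensional outputs (Example 3.4).

Our contribution is the linearization at the weak cluster point, which needs neither ingredient and works in every dimension. The tools around it are classical. Extracting a weakly convergent subsequence is standard in the stability theory of Tikhonov regularization (Engl et al., 1989). Lemma 3.2 is an elementary case of convergence of integrals under varying measures (Serfozo, 1982), and we prove it directly.

## 2 Preliminaries and notations

We keep the setting of Massiani et al. (2024). All Hilbert spaces are real.

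### 2.1 Sets and topology

Let $\mathcal X$ and $\mathcal Y$ be Polish spaces, and write $z=(x,y)$ for a point of $\mathcal Z=\mathcal X\times\mathcal Y$. The bounded continuous maps from $\mathcal Z$ to a normed space $E$ form the space $C_{\mathrm b}(\mathcal Z;E)$.

We denote the set of Borel probability measures on $\mathcal Z$ by $\mathcal P(\mathcal Z)$ and put $Qh=\int h\,\mathrm dQ$. Weak convergence, $Q_n\rightsquigarrow Q$, means that $Q_nh\to Qh$ for every $h\in C_{\mathrm b}(\mathcal Z;\mathbb R)$. The corresponding topology on $\mathcal P(\mathcal Z)$ is separable and metrizable, and we fix a metric $d$ for it.

Weak convergence in a Hilbert space is written $u_n\rightharpoonup u$. We use the fact that every bounded sequence in a Hilbert space has a weakly convergent subsequence.

### 2.2 Random measures and EWC processes

Random variables live on a complete probability space $(\Omega,\mathcal A,\mathbb P)$. A *random measure* is a measurable map $\Omega\to\mathcal P(\mathcal Z)$. An example is the empirical measure $\eta_n^Z=\frac1n\sum_{i=1}^n\delta_{Z_i}$ of a $\mathcal Z$-valued process $Z$.

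**Definition 2.1.** The process $Z$ is *EWC in probability* (resp. *almost surely*, a.s.) with limit the random measure $J$ if $d(\eta_n^Z,J)\to0$ in probability (resp. a.s.).

We will use the subsequence criterion: a sequence converges in probability to a limit if and only if each subsequence has a further subsequence converging a.s. to that limit.

### 2.3 Elements of statistical learning theory

Let $\mathcal G$ be a separable Hilbert space. A *loss* is a measurable map $L:\mathcal Z\times\mathcal G\to[0,\infty)$. It is

- *convex* if each $L(z,\cdot)$ is convex;
- *locally bounded* if it is bounded on $\mathcal Z\times B$ for each bounded $B\subset\mathcal G$;
- *continuously differentiable* if each $L(z,\cdot)$ has a Fréchet gradient $\nabla L(z,\cdot)$ and $(z,t)\mapsto\nabla L(z,t)$ is continuous.

The *risk* of a measurable $f:\mathcal X\to\mathcal G$ is
$$
\mathcal R_{L,Q}(f)=\int L(z,f(x))\,\mathrm dQ(z).
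$$
Its infimum over all measurable functions is $\mathcal R^\star_{L,Q}$, and its infimum over a class $\mathcal H$ is $\mathcal R_{\mathcal H,L,Q}$. The class is *$(L,Q)$-rich* if the two infima agree.

### 2.4 Vector-valued RKHSs and SVMs

A $\mathcal G$-valued reproducing kernel Hilbert space (RKHS) is a Hilbert space $\mathcal H$ of functions $\mathcal X\to\mathcal G$ whose evaluation maps are bounded. The feature map $\Phi(x)=K(\cdot,x):\mathcal G\to\mathcal H$ is the adjoint of evaluation at $x$, so that
$$
\langle f(x),t\rangle_{\mathcal G}=\langle f,\Phi(x)t\rangle_{\mathcal H}.\tag{1}
$$
The kernel $K$ is *bounded* if $\kappa:=\sup_x\|\Phi(x)\|=\sup_x\|K(x,x)\|^{1/2}$ is finite. In that case $\|f(x)\|\le\kappa\|f\|$.

**Assumption 2.2.** The RKHS $\mathcal H$ consists of continuous functions, its kernel is bounded, and $x\mapsto\Phi(x)t$ is continuous for each $t\in\mathcal G$. The loss $L$ is convex, locally bounded, and continuously differentiable.

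For $\lambda>0$ and $Q\in\mathcal P(\mathcal Z)$, the *SVM solution* is
$$
f_{Q,\lambda}=\operatorname*{arg\,min}_{f\in\mathcal H}\ \mathcal R_{L,Q}(f)+\lambda\|f\|^2.\tag{2}
$$
Given the first $n$ observations, the *$(\lambda_n)$-SVM* returns $f_{\eta_n^Z,\lambda_n}$.

## 3 SVMs under weak convergence

Nothing in this section is random.

### 3.1 First properties

Assumption 2.2 does not make $L$ continuous in $z$, so we subtract its value at $t=0$. For $f\in\mathcal H$, define
$$
\ell_f(z)=L(z,f(x))-L(z,0),\qquad \psi_f(z)=\Phi(x)\nabla L(z,f(x)).
$$
The first lemma collects routine consequences of the assumptions.

**Lemma 3.1.** *Under Assumption 2.2:*

1. *$\ell_f\in C_{\mathrm b}(\mathcal Z;\mathbb R)$ and $\psi_f\in C_{\mathrm b}(\mathcal Z;\mathcal H)$ for every $f\in\mathcal H$;*
2. *the map $(Q,f)\mapsto Q\ell_f$ is continuous on $\mathcal P(\mathcal Z)\times\mathcal H$;*
3. *problem (2) has a unique solution, and $\lambda\|f_{Q,\lambda}\|^2\le\sup_zL(z,0)<\infty$.*

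The second lemma links weak convergence of measures to weak convergence of vectors.

**Lemma 3.2.** *Let $E$ be a Hilbert space and $\xi\in C_{\mathrm b}(\mathcal Z;E)$. If $Q_n\rightsquigarrow Q$ and $(u_n)$ is a bounded sequence in $E$ with $u_n\rightharpoonup0$, then $Q_n|\langle\xi,u_n\rangle|\to0$.*

### 3.2 Continuity in the measure

**Theorem 3.3.** *Under Assumption 2.2, for every $\lambda>0$, the map $Q\mapsto f_{Q,\lambda}$ is continuous from $\mathcal P(\mathcal Z)$ to $\mathcal H$ with its norm topology.*

For scalar outputs, Hable and Christmann (2011) reach this conclusion without differentiability. The next example shows what goes wrong in infinite dimension.

**Example 3.4.** Let $\mathcal X=\{0\}\cup\{1/n:n\ge1\}$, and let $\mathcal Y$ be a single point, which we omit from the notation. Let $(b_n)$ be an orthonormal sequence in $\mathcal G$, and let $\mathcal H\cong\mathcal G$ be the space of constant functions. Put
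$$
L(1/n,t)=\|t-b_n\|,\qquad L(0,t)=\sqrt{1+\|t\|^2}.
$$
This loss is convex and $1$-Lipschitz in $t$. It is jointly continuous because $b_n\rightharpoonup0$. Although $\delta_{1/n}\rightsquigarrow\delta_0$, the solutions $f_{\delta_{1/n},1}=b_n/2$ do not converge in norm to $f_{\delta_0,1}=0$.

## 4 Consistency of kernel methods

### 4.1 Statistical consistency of kernel mean embeddings

The main proof does not use vector-valued averages. Their convergence, Theorem 3.6 of Massiani et al. (2024), nevertheless follows at once from Lemma 3.2, without local compactness.

**Corollary 4.1.** *Let $E$ be a separable Hilbert space and $\phi\in C_{\mathrm b}(\mathcal Z;E)$. If $Z$ is EWC in probability (resp. a.s.) with limit $J$, then $\eta_n^Z\phi\to J\phi$ in norm, in probability (resp. a.s.).*

*Proof.* It suffices to show that $Q\mapsto Q\phi$ is continuous. If $Q_n\rightsquigarrow Q$, the vectors $u_n=Q_n\phi-Q\phi$ are bounded. Testing against $\langle\phi,h\rangle$ for $h\in E$ shows that $u_n\rightharpoonup0$. By Lemma 3.2, $\|u_n\|^2=Q_n\langle\phi,u_n\rangle-\langle Q\phi,u_n\rangle\to0$. ∎

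**Remark 4.2.** Taking $\phi(z)=k(\cdot,x)$ gives consistency of the mean embedding of any bounded continuous scalar kernel $k$. Theorem 4.1 of Massiani et al. (2024) is stated without continuity of $k$, but this hypothesis cannot simply be dropped. For $k(x,x')=\mathbf 1_{\{x=x'=0\}}$ on $[0,1]$ and inputs $X_n=1/n$, every empirical embedding is zero, while that of the limit $\delta_0$ is not.

### 4.2 $L$-consistency of SVMs

For an EWC process with limit $J$, the $(\lambda_n)$-SVM is *$L$-consistent* if $\mathcal R_{L,J}(f_{\eta_n^Z,\lambda_n})\to\mathcal R^\star_{L,J}$ in probability. It is *strongly $L$-consistent* if the convergence holds a.s.

**Theorem 4.3.** *Let Assumption 2.2 hold, and let $Z$ be EWC in probability (resp. a.s.) with limit $J$. There is a deterministic sequence of positive numbers $\lambda_n\to0$ such that*
$$
\mathcal R_{L,J}(f_{\eta_n^Z,\lambda_n})\longrightarrow\mathcal R_{\mathcal H,L,J}\qquad\text{in probability (resp. a.s.).}
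$$
*In particular, if $\mathcal H$ is a.s. $(L,J)$-rich, then the $(\lambda_n)$-SVM is $L$-consistent (resp. strongly $L$-consistent).*

This contains Theorem 4.3 of Massiani et al. (2024). There, $\mathcal Y$ is a complete subset of $\mathcal G$, hence Polish, and the hypotheses imply Assumption 2.2. That theorem also requires $\mathcal X$ to be locally compact, $L$ to be locally Lipschitz, and both $\mathcal H$ and $C_{\mathrm b}(\mathcal Z;\mathcal H)$ to be separable.

Removing the last of these requirements is posed as an open question in the conclusion of that paper. The theorem now applies, for instance, to the square loss with $\mathcal X=\mathbb R^p$, with $\mathcal Y$ the closed unit ball of $\mathcal G$, and with $K=k\,\mathrm{Id}_{\mathcal G}$ for a bounded continuous kernel $k$. This is a usual setting for conditional mean embeddings.

## 5 Conclusion and outlook

Consistency of SVMs for EWC data follows from continuity of the SVM in the measure, and this continuity follows from a tangent inequality at a weak cluster point. Probability enters only in the choice of the regularization sequence. As in the original theorem, that sequence depends on the law of the process, and no rate is obtained. Rates would require quantitative assumptions on both the empirical measures and the approximation error.

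## A Proofs

### A.1 Proofs for Section 3

*Proof of Lemma 3.1.* Convexity and $L\ge0$ give $\langle\nabla L(z,t),v\rangle\le L(z,t+v)$. Taking the supremum over $\|v\|\le1$ and using local boundedness, we find that for every $r>0$,
$$
c_r:=\sup\{\|\nabla L(z,t)\|:z\in\mathcal Z,\ \|t\|\le\kappa r\}<\infty.
$$

1. The map $(x,t)\mapsto\Phi(x)t$ is continuous in $x$ and $\kappa$-Lipschitz in $t$, hence jointly continuous. Thus $\psi_f$ is continuous, and it is bounded by $\kappa c_r$ if $\|f\|\le r$. The function
$$
\ell_f(z)=\int_0^1\langle\nabla L(z,sf(x)),f(x)\rangle\,\mathrm ds
$$
is also bounded, and it is continuous by dominated convergence.

2. Let $Q_n\rightsquigarrow Q$ and $f_n\to f$, with $\|f_n\|\le r$ for all $n$. The mean value inequality and item 1 give
$$
|Q_n\ell_{f_n}-Q\ell_f|\le\kappa c_r\|f_n-f\|+|Q_n\ell_f-Q\ell_f|\to0.
$$

3. The objective $F$ in (2) is finite and nonnegative, and it is continuous by item 2. Convexity of the risk and the parallelogram identity give
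$$
\tfrac\lambda2\|f-g\|^2\le F(f)+F(g)-2F\big(\tfrac{f+g}2\big)\le F(f)+F(g)-2\inf F.
$$
Minimizing sequences are therefore Cauchy, so a minimizer exists, and it is unique by the same inequality. The norm bound follows from $F(f_{Q,\lambda})\le F(0)$. ∎

*Proof of Lemma 3.2.* Let $C=\sup_n\|u_n\|$ and define the envelopes
$$
s_m(z)=\sup_{j\ge m}|\langle\xi(z),u_j\rangle|.
$$
They satisfy $s_m(z)\le C\|\xi(z)\|$ and $|s_m(z)-s_m(z')|\le C\|\xi(z)-\xi(z')\|$, so they are bounded and continuous. Hence, for every $m$,
$$
\limsup_nQ_n|\langle\xi,u_n\rangle|\le\lim_nQ_ns_m=Qs_m.
$$
Since $u_j\rightharpoonup0$, we have $s_m\downarrow0$ pointwise. By dominated convergence, $Qs_m\to0$. ∎

*Proof of Theorem 3.3.* Let $Q_n\rightsquigarrow Q$ and $f_n=f_{Q_n,\lambda}$. It suffices to show that every subsequence of $(f_n)$ has a further subsequence converging in norm to $f_{Q,\lambda}$. The sequence is bounded by Lemma 3.1, so after extraction we may assume that $f_n\rightharpoonup f$ for some $f\in\mathcal H$.

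By the definition of $f_n$,
$$
Q_n\ell_{f_n}+\lambda\|f_n\|^2\le Q_n\ell_g+\lambda\|g\|^2\qquad\text{for all }g\in\mathcal H.\tag{3}
$$
Put $u_n=f_n-f$ and $\xi=\psi_f+2\lambda f\in C_{\mathrm b}(\mathcal Z;\mathcal H)$. Convexity of $L$ and (1) give $\ell_{f_n}\ge\ell_f+\langle\psi_f,u_n\rangle$. Adding the expansion of $\lambda\|f+u_n\|^2$ yields, pointwise on $\mathcal Z$,
$$
\ell_{f_n}+\lambda\|f_n\|^2\ge\ell_f+\lambda\|f\|^2+\langle\xi,u_n\rangle+\lambda\|u_n\|^2.
$$
Integrate against $Q_n$ and apply (3) with $g=f$. Together with Lemma 3.2, this gives
$$
\lambda\|u_n\|^2\le Q_n|\langle\xi,u_n\rangle|\to0.
$$
Thus $f_n\to f$ in norm. By item 2 of Lemma 3.1, we may now pass to the limit in (3) for each $g$. This shows that $f$ solves (2), so $f=f_{Q,\lambda}$. ∎

### A.2 Proofs for Section 4

*Proof of Theorem 4.3.* For $k\ge1$ and $Q,P\in\mathcal P(\mathcal Z)$, consider the excess risk under $P$ of the SVM trained on $Q$ with $\lambda=1/k$:
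$$
\mathcal E_k(Q,P):=\mathcal R_{L,P}(f_{Q,1/k})-\mathcal R_{\mathcal H,L,P}
=P\ell_{f_{Q,1/k}}-\inf_{g\in\mathcal H}P\ell_g\ \in[0,\infty).
$$
In the last expression, the first term is continuous in $(Q,P)$ by Lemma 3.1 and Theorem 3.3. The infimum is upper semicontinuous in $P$, being an infimum of continuous functions. Hence $\mathcal E_k$ is Borel, and it is continuous in $Q$ for fixed $P$. In particular, $\mathcal E_k(\eta_n^Z,J)$ and $\mathcal E_k(J,J)$ are random variables.

For every $g\in\mathcal H$, (2) gives $\mathcal R_{L,P}(f_{P,1/k})\le\mathcal R_{L,P}(g)+\|g\|^2/k$. Therefore
$$
\lim_{k\to\infty}\mathcal E_k(P,P)=0\qquad\text{for every }P\in\mathcal P(\mathcal Z).\tag{4}
$$

Next, let
$$
D_{n,k}=|\mathcal E_k(\eta_n^Z,J)-\mathcal E_k(J,J)|.
$$
For fixed $k$, continuity in $Q$ gives $D_{n,k}\to0$ a.s. if $Z$ is EWC a.s. By the subsequence criterion, it gives $D_{n,k}\to0$ in probability if $Z$ is EWC in probability. We can thus choose integers $n_1<n_2<\cdots$ such that, in these two cases respectively,
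$$
\mathbb P\Big[\sup_{n\ge n_k}D_{n,k}>\tfrac1k\Big]\le2^{-k}
\qquad\text{or}\qquad
\sup_{n\ge n_k}\mathbb P\big[D_{n,k}>\tfrac1k\big]\le2^{-k}.
$$

Set $k(n)=k$ for $n_k\le n<n_{k+1}$, and $k(n)=1$ for $n<n_1$. Then $k(n)\to\infty$, and we take $\lambda_n=1/k(n)$.

In the first case, the Borel–Cantelli lemma shows that a.s. $\sup_{n\ge n_k}D_{n,k}\le1/k$ for all large $k$, so $D_{n,k(n)}\to0$ a.s. In the second case, $\mathbb P[D_{n,k(n)}>1/k(n)]\le2^{-k(n)}$ for $n\ge n_1$, so $D_{n,k(n)}\to0$ in probability. In both cases,
$$
0\le\mathcal R_{L,J}(f_{\eta_n^Z,\lambda_n})-\mathcal R_{\mathcal H,L,J}\le D_{n,k(n)}+\mathcal E_{k(n)}(J,J),
$$
and the last term tends to zero at every $\omega$ by (4). This proves the stated convergence. If $\mathcal H$ is a.s. $(L,J)$-rich, then $\mathcal R_{\mathcal H,L,J}=\mathcal R^\star_{L,J}$ a.s., and consistency follows. ∎
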